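# Prediction-Powered E-Values with a Post-Hoc Labelling Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction-powered e-values let an analyst label a small random fraction of a data stream, impute the rest, and choose the sample size and significance level after seeing the data. The decision to leave a point unlabelled, however, is final. We ask what happens if the analyst goes back, labels more of the old points, and recomputes as though the larger budget had been used from the start. The recomputed quantity $E$ is not an e-value. We show that $E/\sqrt{\max\{1,\log E\}}$ is one, up to an explicit constant, under any number of adaptive budget increases, optional stopping and online training of the predictor. The correction is sharp. If the labelling odds may grow by a factor $B$, the uncorrected level-$\alpha$ test has worst-case type-I error $(K_B+o(1))\,\alpha\sqrt{\log(1/\alpha)}$ as $\alpha\to0$, and we determine $K_B$ exactly. Any bound that holds for all budgets and sample sizes simultaneously must lose a full factor of $\log(1/\alpha)$.

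## 1 Introduction

Labels are often expensive, and it is seldom clear in advance how many an inference will need. Prediction-powered inference (Angelopoulos et al., 2023; Zrnic & Candès, 2024) lowers the cost by imputing most labels with a model and using a few true ones to remove the bias.

Csillag, Struchiner & Goedert (2025) brought this idea to e-values. Each incoming point is labelled on the toss of a coin, and each factor of a base e-value is replaced by a nonnegative unbiased estimate. The result is valid under optional stopping and at post-hoc significance levels, for general nulls, even while the model is being trained.

One choice still cannot be revised. The labelling probability of future points may change, but a skipped point stays skipped. Suppose that a stream labelled at 1% ends with an e-value of 12, and that the records are still on file. It is tempting to bring them up to 2%, recompute, and go on to 3% if needed. We call this *topping up*. **What does it cost to choose the labelling budget post hoc?**

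To our knowledge, this has not been studied. Xu et al. (2024) also decide on each label at arrival. Hsu & Shekhar (2026) and Zhou et al. (2026) allow labelling to stop at any time, for the mean of a fixed pool. Kilian et al. (2025) let the labelled and unlabelled samples both grow, with asymptotic guarantees for i.i.d. data. None of these treats an e-value whose past factors are rewritten.

The standard remedy would be a mixture or a union bound over budgets (Robbins, 1970; Howard et al., 2021). We prove that covering all budgets in this way costs a factor of order $\log E$, and that this is wasteful. **For an analyst who uses every label she has bought, the exact price is of order $\sqrt{\log E}$.**

The reason is that the recomputed e-value, although it jumps with every new label, is one value of a smooth hidden family of martingales. The problem then resembles a sequential generalized likelihood ratio test. For such tests in parametric models, square-root prefactors are known asymptotically (Lai & Siegmund, 1977; Woodroofe, 1982), and our lower bound borrows the change of measure used there. The explicit bounds of Lorden (1973) and Shin et al. (2021) have prefactors at least linear in the log-threshold. We obtain the square root without a model and in finite samples.

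**Our contributions**

1. We give a closed-form correction that makes topped-up e-values anytime-valid (Theorem 2.2). It rests on a horizon-free inequality for the best constant bet in hindsight (Theorem 2.3).
2. We find the optimal leading constant of the correction (Theorem 2.5). We also show that simultaneous bounds cannot attain its order, and that late labels cannot be used for free (Propositions 2.6 and 2.7).
3. We extend the method to confidence sequences, to stakes that grow with the budget, and to $d$ separate budgets, where the optimal exponent is $d/2$.

## 2 A General Correction

We first describe the protocol and its correction, then determine the exact price, and finally turn to extensions. Proofs are in Appendix A. We write $\log_+x=\max\{0,\log x\}$.

### 2.1 Hypothesis testing

Consider a stream $(X_i,Y_i)$ of cheap features and expensive labels. Before point $i$ arrives, the analyst uses what she has seen to choose three things:

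- a component $e_i(\cdot)$ with values in $[a_i,b_i]\subset(0,\infty)$;
- a predictive model $\mu_i$;
- a rule that assigns to $X_i$ a positive labelling probability $p_i\ge 1-a_i/b_i$.

This is the setting of Csillag et al. (2025), who write $\pi_i(X_i)$ for $p_i$. The full-data e-value is $E_n=\prod_{i\le n}e_i(Y_i)$, and the imputed components are $g_i=e_i(\mu_i(X_i))$.

We raise the budget by multiplying all labelling odds by a common $\beta$:

$$p_i(\beta)=\frac{\beta}{\beta+v_i},\qquad v_i=\frac{1-p_i}{p_i}.$$

Thus $p_i(1)=p_i$, and $p_i(\beta)\approx\beta p_i$ while labels are rare. When $p_i$ is constant, this simply raises the common labelling rate. Odds multipliers appear in Kennedy (2019), and nested samples of this kind go back to Brewer et al. (1972).

> **Algorithm 1: Topping up.** Start with $n_0=0$ and $\beta_0=1$. At each step $t=1,2,\dots$:
>
> 1. Optionally admit one new point. Let $n_t$ be the number admitted so far.
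> 2. Choose any $\beta_t\ge\beta_{t-1}$, using everything observed.
> 3. With fresh independent coins, label the new point with probability $p_i(\beta_t)$, and each old unlabelled point with probability $(\beta_t-\beta_{t-1})/(\beta_t+v_i)$.
> 4. With $\xi_{i,t}$ indicating that point $i$ is now labelled, compute
> $$E^{\mathrm{ppi}}_t=\prod_{i\le n_t}\Big(g_i+\big[e_i(Y_i)-g_i\big]\frac{\xi_{i,t}}{p_i(\beta_t)}\Big).$$

Taking $\beta_t\equiv1$ recovers the original method. Old points keep the component and the prediction they received on arrival. Late labels may be used to train all later models and bets.

Let $\mathcal F_t$ record everything up to step $t$, including the unseen labels of admitted points. An *e-process* is a nonnegative process whose expectation under the null is at most one at every finite stopping time.

**Assumption 2.1.**

(i) Under the null, $\mathbb E[e_i(Y_i)\mid\mathcal F_{t-1}]\le1$ when point $i$ is admitted at step $t$.

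(ii) For some fixed $B>1$, we have $\beta_t\le B$ and $1-a_i/b_i\le1/B$ for all $t$ and $i$.

Part (i) says that the base e-values form a test supermartingale. For components truncated to suit a 1% budget, part (ii) allows $B=100$, which takes the labelling rate past one half.

**Theorem 2.2.** *Under Assumption 2.1, fix $u\ge1$ and let*

$$\psi_u(x)=\frac{x}{\sqrt{\max\{1,u^{-1}\log x\}}},\qquad C_B(u)=\Big(1+\frac1{5u}\Big)\Big(1+\log(4B)\sqrt{\frac u\pi}\Big).$$

*Then $\widetilde E_t=\psi_u(E^{\mathrm{ppi}}_t)/C_B(u)$ is an e-process. In particular, under the null,*

$$\mathbb P\big[\exists t:\ E^{\mathrm{ppi}}_t\ge \mathrm e^u\big]\le C_B(u)\,\mathrm e^{-u}.$$

The correction does not depend on the length of the stream, the number of top-ups or the quality of the predictions. To see where it comes from, define

$$r_i=1-\frac{g_i}{e_i(Y_i)},\qquad W_{i,t}=\beta_t\Big(\frac{\xi_{i,t}}{p_i(\beta_t)}-1\Big),\qquad R_t(\theta)=\prod_{i\le n_t}(1+\theta\,r_iW_{i,t}).$$

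Multiplying out each factor gives

$$E^{\mathrm{ppi}}_t=E_{n_t}\,R_t(1/\beta_t).\tag{1}$$

The weight $W_{i,t}$ is a martingale as the budget rises. It is a form of the classical martingale of the uniform empirical process (Shorack & Wellner, 1986). Hence $R_t(\theta)$ is a martingale for each fixed $\theta$. The analyst cannot compute it, since it involves unseen labels. Still, by (1), *choosing the budget post hoc amounts to choosing one constant bet $\theta$ in hindsight*. The next result prices that choice.

**Theorem 2.3.** *Let $L(\theta)=\prod_{i=1}^n(1+\theta z_i)$ with all $z_i\ge-1$. For $\theta_0\in(0,1)$, let $L^*=\max_{[\theta_0,1]}L$. Then*

$$L^*\le L(\theta_0)+\sqrt{\frac{\log_+L^*}{\pi}}\int_{\theta_0}^1\frac{L(\theta)}{\theta\sqrt{1-\theta}}\,\mathrm d\theta .$$

This is a regret bound for a two-asset portfolio, in the line of Cover & Ordentlich (1996), Orabona & Jun (2024) and Agrawal & Ramdas (2026). What matters here is that the factor depends only on the wealth attained. A bound involving the empirical variance of the $z_i$ would depend on unseen labels.

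Topping up also helps. Whatever route is taken to a final multiplier $\beta$, the evidence lost to subsampling is at most of order $1/\beta$.

**Proposition 2.4.** *Suppose that Assumption 2.1(ii) holds, and that at a fixed step $t$ the values $n_t=n$ and $\beta_t=\beta\ge2$ are deterministic. Under any law of the data,*

$$\mathbb E\Big[\log \frac{E^{\mathrm{ppi}}_t}{E_n}\Big]\ge-\frac1\beta\sum_{i=1}^n\mathbb E[v_ir_i^2].$$

### 2.2 The exact price

Let $\alpha_B(u)$ be the supremum of $\mathbb P[\exists t: E^{\mathrm{ppi}}_t\ge\mathrm e^u]$ over all null laws and analysts satisfying Assumption 2.1. This is the true size of the uncorrected test of nominal level $\mathrm e^{-u}$. Define

$$\kappa(\theta)=\theta+(1-\theta)\log(1-\theta),\qquad K_B=\int_{1/B}^1\frac{\mathrm d\theta}{\sqrt{2\pi(1-\theta)\kappa(\theta)}}.$$

This constant lies between $\log B/\sqrt\pi$ and $\log(4B)/\sqrt\pi$.

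**Theorem 2.5.** *For every $B>1$,*

$$\alpha_B(u)=(K_B+o(1))\sqrt u\,\mathrm e^{-u}\qquad(u\to\infty).$$

*Moreover:*

*(i) If $K>K_B$, then $E^{\mathrm{ppi}}_t\big/\big(K\sqrt{\max\{u,\log E^{\mathrm{ppi}}_t\}}\big)$ is an e-process for every $u\ge u_0(K,B)$.*

*(ii) If $K<K_B$, then no function $f$ with $f(x)\ge x/(K\sqrt{\log x})$ for all large $x$ makes $f(E^{\mathrm{ppi}}_t)$ an e-process in every instance.*

*(iii) For every fixed $u$, $\alpha_B(u)\to1$ as $B\to\infty$.*

The lower bounds use a *fair-coin instance*. The $Y_i$ are i.i.d. fair bits, and the model always predicts 1. The labelling probability is a constant $p\le1/B$. The component is $e(y)=1+\lambda(2y-1)$ with $\lambda=p/(2-p)$, the largest bet that this budget allows.

The same instance shows why the usual tools miss the square root. Let $E^{\mathrm{ppi}}_n(\beta)$ be the e-value of $n$ points at the fixed multiplier $\beta$. Couple the budgets by labelling point $i$ when $U_i\le p_i(\beta)$, for independent uniform $U_i$.

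**Proposition 2.6.** *In the fair-coin instance there is $c=c(p,B)>0$ such that, for all large $u$,*

$$\mathbb P\big[\exists n,\ \exists\beta\in[1,B]:\ E^{\mathrm{ppi}}_n(\beta)\ge\mathrm e^u\big]\ge c\,u\,\mathrm e^{-u}.$$

So any argument that controls all pairs $(n,\beta)$ at once loses a further factor of order $\sqrt u$. It also follows that Theorem 2.2 fails for an analyst who may ignore labels she has already bought.

Theorem 2.5 concerns corrections of the recomputed e-value. It does not say that Algorithm 1 is the most powerful use of late labels against a given alternative. However, every use of them must be paid for in advance.

**Proposition 2.7.** *Let $\mathcal X$ be countably infinite, and let $Q$ have full support on a finite $\mathcal Y$. The null is that the pairs are i.i.d. with $Y_i\sim Q$. Fix $n$, a model, an allowed constant $p<1$, and a component with $\mathbb E_Q[e]=1$. Let $E^{\mathrm{ppi}}$ be the e-value without top-ups.*

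*Let $F\ge0$ be a function of all features, labels and coins. Suppose that $E^{\mathrm{ppi}}\mathbf 1_{A^c}+F\mathbf 1_A$ is an e-value for every event $A$ determined by the observed data. Then $F\le E^{\mathrm{ppi}}$ whenever $X_1,\dots,X_n$ are distinct.*

An analyst who keeps the right to report the undiscounted e-value therefore gains nothing from late labels, even if she buys all of them. Any positive discount is enough to keep the option open, since $(1-\epsilon)E^{\mathrm{ppi}}_t\mathbf 1\{\beta_t=1\}+\epsilon\widetilde E_t$ is an e-process. A share of $E_{n_t}$ can be added in the same way, to allow for labelling everything.

### 2.3 From tests to confidence sequences and other algorithms

Consider a family of nulls $H_0^{(\varphi)}:\varphi^\star=\varphi$, sharing the same coins and multipliers and each satisfying Assumption 2.1. Applying Theorem 2.2 at $\varphi^\star$ shows that

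$$\{\varphi:\widetilde E^{(\varphi)}_t<1/\alpha\}$$

is a $(1-\alpha)$ confidence sequence. One may therefore top up for as long as the interval seems too wide. Likewise, any algorithm whose guarantee needs only valid e-values keeps that guarantee when given the corrected ones.

### 2.4 Several budgets and growing stakes

An analyst may wish to top up only one hospital or one time window. Suppose that each point is assigned on arrival to one of $d$ strata, each with its own nondecreasing multiplier in $[1,B]$.

**Proposition 2.8.** *Under Assumption 2.1,*

$$\frac{E^{\mathrm{ppi}}_t}{\frac54\big(\frac54+\log(4B)/\sqrt\pi\big)^d\,\big(1+d^{-1}\log_+E^{\mathrm{ppi}}_t\big)^{d/2}}$$

*is an e-process. The exponent $d/2$ cannot be lowered, whatever the constant.*

A larger budget also permits larger bets. Csillag et al. (2025) fit a component to a budget by replacing $e_i$ with $1+\eta(e_i-1)$. This step can be redone after each top-up, at a price that is again a square root, now of the sample size.

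**Proposition 2.9.** *Let the base components satisfy Assumption 2.1(i) and take values in a fixed interval $[a,b]$ with $0\le a<1<b$. Let all points share a labelling probability $q_t\in(0,1/2]$, raised adaptively by topping up. At step $t$, rescale every component, old and new, with the $\eta_t$ that solves*

$$q_t=1-\frac{1+\eta_t(a-1)}{1+\eta_t(b-1)}.$$

*Then the recomputed prediction-powered e-value, divided by $2\sqrt{n_t+1}$, is an e-process.*

## 3 Case Studies

Both examples are direct calculations from the formulas above.

### 3.1 Risk Monitoring: Calibrating an Alarm That Allows Top-Ups

Suppose that a monitor labels 1% of its stream and works at level 5%. Without top-ups, it raises an alarm at an e-value of 20. By Theorem 2.2, a threshold of 116 permits any sequence of top-ups to a rate of about 9% ($B=10$). A threshold of 182 permits top-ups to 50% ($B=100$).

The required log-evidence thus rises from 3.0 to 4.8 or 5.2. If only a few budgets named in advance are of interest, a Bonferroni correction over them is cheaper. Our thresholds cover every budget in the range.

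### 3.2 Testing a Prevalence: Recovering from One Wrong Prediction

We test whether a prevalence is at most $1/2$, with $p=1\%$, $B=10$ and $e(y)=1+(2y-1)/199$. Suppose that the model predicts 1 for 5,800 of 10,000 individuals. The imputed product is then about 2,700.

Each labelled false positive multiplies this product by $(1-p)(1-1/\beta)$. At $\beta=1$, a single one sets the e-value to zero, and no amount of new data can restore it.

Now top up to $\beta=10$, which gives about 920 labels. If they contain ten false positives and no other errors, the recomputed value is about 860. This exceeds 116, so the null is rejected at level 5%.

## A Proofs

We use Ville's inequality throughout: a nonnegative supermartingale with initial mean $c$ ever reaches $x$ with probability at most $c/x$. For an e-process the same holds with $c=1$.

Let $D(x,y)=x\log(x/y)-x+y$, so that $\kappa(\theta)=D(1-\theta,1)$. Put

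$$\sigma(\mathrm d\theta)=\frac{\mathrm d\theta}{\theta\sqrt{1-\theta}},\qquad w(\theta)=\frac1{\sqrt{2\pi(1-\theta)\kappa(\theta)}}.$$

For $0\le x\le y<1$, substituting $z=\sqrt{1-\theta}$ gives

$$\sigma([1-y^2,\,1-x^2])=2\operatorname{artanh}\frac{y-x}{1-xy}.\tag{2}$$

In particular, $\sigma([1/B,1])\le\log(4B)$.

The series $\kappa(\theta)=\sum_{k\ge2}\theta^k/(k(k-1))$ shows that $\theta^2/2\le\kappa(\theta)\le\min\{\theta^2,\theta^2/(2(1-\theta))\}$. Therefore

$$\frac1{\sqrt\pi\,\theta}\le w(\theta)\le\frac1{\sqrt\pi\,\theta\sqrt{1-\theta}}\le\sqrt2\,w(\theta),\tag{3}$$

which gives the stated bounds on $K_B$.

### A.1 The portfolio inequality

Let $\ell=\log L$. It is concave, with $\ell(0)=0$. We first show that, among all such functions with a given peak, a Poisson log-likelihood is the narrowest.

**Lemma A.1.** *Suppose that $\ell$ attains its maximum $\rho>0$ over $[0,1]$ at $m$. Then, for all $\theta\in[0,1)$,*

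$$\ell(\theta)\ge\rho-\frac{\rho}{\kappa(m)}\,D(1-m,1-\theta).$$

*Proof.* For $m=1$ the claim is $\ell(\theta)\ge\rho\theta$, which follows from concavity.

Let $m<1$, and let $\Delta$ be the left side minus the right side. Then $\Delta(0)=\Delta(m)=\Delta'(m)=0$, and

$$(1-\theta)^2\Delta''(\theta)=\frac{\rho(1-m)}{\kappa(m)}-\sum_i z_i^2\Big(\frac{1-\theta}{1+\theta z_i}\Big)^2 .$$

Since $z_i\ge-1$, each ratio $(1-\theta)/(1+\theta z_i)$ is positive and nonincreasing. So the right side is nondecreasing in $\theta$.

It cannot be negative at $m$, for then $\Delta$ would be strictly concave on $[0,m]$, forcing $\Delta(0)<0$. Hence there is $c\in[0,m]$ such that $\Delta$ is concave on $[0,c]$ and convex on $[c,1)$.

On $[c,1)$, the function $\Delta$ lies above its tangent at $m$, so it is nonnegative. On $[0,c]$, it is concave and nonnegative at both ends, so it is nonnegative there too. ∎

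**Proof of Theorem 2.3.** We may assume that $L^*>L(\theta_0)$. By concavity, the maximizer $m>\theta_0$ is then a maximizer over $[0,1]$, and $\ell$ is nondecreasing on $[0,m]$. Put $\rho=\log L^*$ and $s_0=\rho-\ell(\theta_0)\in(0,\rho]$. We claim that

$$\sigma\{\theta\in[\theta_0,1]:\ \ell(\theta)\ge\rho-s\}\ge2\sqrt{s/\rho}\qquad(0<s<s_0).\tag{4}$$

Since $s<s_0$, the restriction $\theta\ge\theta_0$ is automatic. Write $c=1-m$ and $h=\kappa(m)s/\rho$. By Lemma A.1, the set in (4) contains

$$\{\theta: D(c,1-\theta)\le h\}=[1-y^2,\,1-x^2],$$

where $0\le x\le\sqrt c<y<1$. By (2) and $\operatorname{artanh}z\ge z$, it suffices to prove

$$\frac{h}{(y-x)^2}\le\frac{\kappa(m)}{(1-xy)^2}.\tag{5}$$

If $c=0$, then $x=0$ and $y^2=h$, and both sides equal 1.

If $c>0$, then $D(c,x^2)=D(c,y^2)=h$. This makes $c$ the logarithmic mean of $x^2$ and $y^2$, so $c\ge xy$. For $q>c$, let

$$\Phi(q)=\frac{q\,D(c,q)}{(q-xy)^2}=\Big(\frac{q-c}{q-xy}\Big)^2\int_0^1\frac{qt}{c+t(q-c)}\,\mathrm dt .$$

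Both factors on the right are nonnegative and nondecreasing in $q$. Hence $\Phi(y^2)\le\Phi(1)$, which is (5). This proves (4).

Now write $L(\theta)=L^*\int_0^\infty\mathbf 1\{\ell(\theta)\ge\rho-s\}\,\mathrm e^{-s}\,\mathrm ds$. Using (4) and $\sqrt{\min\{s,s_0\}}\ge\sqrt s-\sqrt{(s-s_0)_+}$,

$$\int_{\theta_0}^1L\,\mathrm d\sigma\ge\frac{2L^*}{\sqrt\rho}\int_0^\infty\sqrt{\min\{s,s_0\}}\;\mathrm e^{-s}\,\mathrm ds\ge\sqrt{\frac\pi\rho}\,L^*(1-\mathrm e^{-s_0}).$$

Since $L^*\mathrm e^{-s_0}=L(\theta_0)$, the theorem follows. ∎

### A.2 Validity and power

Let $\mathcal G_t$ be the information just before the coins of step $t$ are tossed. It consists of $\mathcal F_{t-1}$, the new pair if there is one, and $\beta_t$. Set $W_{i,t}=0$ before point $i$ arrives.

**Lemma A.2.** *For any positive nondecreasing multipliers, $\mathbb E[W_{i,t}\mid\mathcal G_t]=W_{i,t-1}$. Under Assumption 2.1 and the null, for any $\epsilon\ge0$ and any finite measure $\nu$ on $[0,1]$, the process*

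$$(E_{n_t}+\epsilon)\int R_t(\theta)\,\nu(\mathrm d\theta)$$

*is a nonnegative supermartingale starting at $(1+\epsilon)\nu([0,1])$.*

*Proof.* We have $W_{i,t}=v_i$ for a labelled point and $W_{i,t}=-\beta_t$ for an unlabelled one. A new point has conditional mean zero, and a labelled point does not change. For an old unlabelled point, with $\beta=\beta_{t-1}$ and $\beta'=\beta_t$, the conditional mean is

$$v_i\,\frac{\beta'-\beta}{\beta'+v_i}-\beta'\,\frac{\beta+v_i}{\beta'+v_i}=-\beta .$$

This proves the first claim.

Next, $1-b_i/a_i\le r_i\le1-a_i/b_i$. The condition $p_i\ge1-a_i/b_i$ gives $r_iv_i\ge-1$, and Assumption 2.1(ii) gives $\beta_tr_i\le1$. So $r_iW_{i,t}\ge-1$, and $R_t\ge0$ on $[0,1]$.

The coins are independent given $\mathcal G_t$, so $\mathbb E[R_t(\theta)\mid\mathcal G_t]=R_{t-1}(\theta)$. Finally, $E_{n_t}$ is $\mathcal G_t$-measurable and satisfies $\mathbb E[E_{n_t}\mid\mathcal F_{t-1}]\le E_{n_{t-1}}$. Conditioning first on $\mathcal G_t$ and then on $\mathcal F_{t-1}$ completes the proof. ∎

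The correction must be a function of the observed product in (1), whereas Theorem 2.3 controls only its hidden factor. The next lemma passes from one to the other.

**Lemma A.3.** *For $u\ge1$, the function $\psi_u$ is nondecreasing. For $x>0$ and $y\ge0$,*

$$\psi_u(xy)\le\Big(x+\frac1{5u}\Big)\psi_u(y).$$

*Proof.* Monotonicity follows by differentiation, and the case $y=0$ is trivial. For $y>0$, let $H(y)=\max\{1,u^{-1}\log y\}$. Since $H\ge1$, we have $H(y)\le H(xy)\big(1+u^{-1}\log_+(1/x)\big)$. Hence

$$\psi_u(xy)=x\,\psi_u(y)\sqrt{\frac{H(y)}{H(xy)}}\le\Big(x+\frac{x\log_+(1/x)}{2u}\Big)\psi_u(y).$$

It remains to note that $x\log_+(1/x)\le1/\mathrm e<2/5$. ∎

**Proof of Theorem 2.2.** Let $R_t^*=\max_{[1/B,1]}R_t$. Apply Theorem 2.3 to $R_t$ and divide by $\sqrt{H(R_t^*)}$. This gives

$$\psi_u(R_t^*)\le R_t(1/B)+\sqrt{\frac u\pi}\int_{1/B}^1R_t\,\mathrm d\sigma.\tag{6}$$

By (1) and Lemma A.3,

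$$\psi_u(E_t^{\mathrm{ppi}})\le\Big(E_{n_t}+\frac1{5u}\Big)\psi_u(R_t^*).\tag{7}$$

By (6), (7) and Lemma A.2, $\psi_u(E_t^{\mathrm{ppi}})$ is dominated by a nonnegative supermartingale whose initial value is at most $C_B(u)$. Optional stopping gives the first claim. The second follows from Ville's inequality and $\psi_u(\mathrm e^u)=\mathrm e^u$. ∎

**Proof of Proposition 2.4.** Put $z_i=r_iW_{i,t}/\beta\ge-1/2$. Then $\log(E^{\mathrm{ppi}}_t/E_n)=\sum_i\log(1+z_i)\ge\sum_i(z_i-z_i^2)$.

Condition on the information just before the first coin of point $i$. This fixes $r_i$ and $v_i$, and $W_{i,t}$ has mean zero by Lemma A.2. Since $W_{i,t}\in\{v_i,-\beta\}$, we have $W_{i,t}^2=\beta v_i+(v_i-\beta)W_{i,t}$. So $z_i$ has conditional mean zero and conditional second moment $v_ir_i^2/\beta$. ∎

### A.3 The exact constant

The function $\theta\mapsto D(1-m,1-\theta)$ is smooth and strictly convex. It has minimum zero at $m$, with second derivative $1/(1-m)$ there. So, for a compact interval $J\subset(0,1)$, Laplace's method gives

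$$\sqrt\rho\int_J\exp\Big(-\frac{\rho\,D(1-m,1-\theta)}{\kappa(m)}\Big)w(\theta)\,\mathrm d\theta\longrightarrow1\qquad(\rho\to\infty),\tag{8}$$

uniformly for $m$ in compact subsets of the interior of $J$.

**Proof of Theorem 2.5.**

*Step 1: the upper bound and (i).* Fix $\delta>0$ with $\delta<1/B<1-\delta$, and let

$$\nu_\delta(\mathrm d\theta)=(1+\delta)\mathbf 1_{[1/B-\delta,1]}\,w(\theta)\,\mathrm d\theta+\pi^{-1/2}\,\mathbf 1_{[1-\delta,1]}\,\sigma(\mathrm d\theta).$$

Its total mass $|\nu_\delta|$ tends to $K_B$ as $\delta\to0$.

Take any $L$ as in Theorem 2.3, with maximum $L^*=\mathrm e^\rho$ over $[1/B,1]$ attained at $m$. We claim that, for all $u$ above a threshold depending only on $\delta$ and $B$,

$$L^*\le L(1/B)+L(1-\delta)+\sqrt{\max\{u,\rho\}}\int L\,\mathrm d\nu_\delta.\tag{9}$$

This is trivial if $L^*=L(1/B)$. Otherwise $m$ maximizes $L$ over $[0,1]$ and $\rho>0$. There are three cases.

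- If $m\ge1-\delta$, apply Theorem 2.3 with $\theta_0=1-\delta$.
- If $m<1-\delta$ and $\rho$ exceeds a suitable $\rho_0(\delta,B)$, apply Lemma A.1 and (8) with $J=[1/B-\delta,\,1-\delta/2]$.
- If $\rho\le\rho_0$, apply Theorem 2.3 with $\theta_0=1/B$, use the last inequality of (3), and take $u\ge2\rho_0$.

Dividing (9) by $\sqrt{H(L^*)}$ gives a replacement for (6). So Theorem 2.2 holds with $C_B(u)$ replaced by $(1+\frac1{5u})(2+|\nu_\delta|\sqrt u)$. If $K>K_B$, this is at most $K\sqrt u$ for small $\delta$ and large $u$. That proves (i), and also $\alpha_B(u)\le(K_B+o(1))\sqrt u\,\mathrm e^{-u}$.

*Step 2: a Poisson limit.* In the fair-coin instance, every factor equals $1+\lambda=(1-p/2)^{-1}$, except at labelled zeros. If there are $N$ labelled zeros among $n$ points, then

$$E^{\mathrm{ppi}}=(1-p/2)^{-n}\big[(1-p)(1-1/\beta)\big]^N.\tag{10}$$

Say that the analyst is *at* $(T,\beta)$ when $n=\lfloor2T/p\rfloor$ and the multiplier is $\beta$. Suppose that she moves to $(T',\beta')$, with $T'\ge T$ and $\beta'\ge\beta$.

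Given her observations, the unseen labels are still independent fair bits. So the increment of $N$ is a sum of two independent binomials, one from old points and one from new points. As $p\to0$, the number of points already labelled stays bounded in probability. The increment therefore converges to a Poisson variable with mean

$$T(\beta'-\beta)+(T'-T)\beta'=T'\beta'-T\beta.$$

Consider a strategy with finitely many moves, each determined by the earlier counts. By induction, its counts converge jointly in law to those of the following limit model. There is a unit-rate Poisson process $N(\cdot)$, and at $(T,\beta)$ the analyst sees $N(S)$, where $S=T\beta$. By (10), for given counts her e-value converges to $\Lambda_S(1/\beta)$, where

$$\Lambda_S(\theta)=\mathrm e^{S\theta}(1-\theta)^{N(S)}.$$

This is the likelihood ratio of the law $\mathbb P_\theta$ under which the process has rate $1-\theta$. With $\hat\theta(S)=1-N(S)/S$, direct calculation gives

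$$\log\Lambda_S(\theta)=S\big[\kappa(\hat\theta(S))-D(1-\hat\theta(S),1-\theta)\big].\tag{11}$$

*Step 3: the strategy.* The analyst steers $1/\beta$ towards the maximizer $\hat\theta$. She cannot lower $\beta$, so she first undershoots.

Fix a compact interval $J\subset(1/B,1)$. Let $\gamma=1-u^{-1/4}$, with $u$ so large that $\gamma>\max J$. Write $S_k$ for the value of $S$ after move $k$, and $\theta_k=\hat\theta(S_k)$.

1. Move to $(\gamma u,1)$. Quit unless $\theta_1\in J$.
2. Move to $(T,\gamma/\theta_1)$, where $T=\gamma u\theta_1/\kappa(\theta_1)$. Quit unless $\theta_2\in J$ and $1/\theta_2\ge\gamma/\theta_1$.
3. Move to $(T,1/\theta_2)$. From then on, keep the multiplier fixed and admit points indefinitely.

Since $\kappa(\theta)\le\theta$, both coordinates are nondecreasing. All multipliers lie in $[1,B]$.

For fixed $p$, the factors admitted after move 3 are i.i.d., nonconstant, of mean one, and at most $1+\lambda$. Their product tends to zero almost surely. By optional stopping, an e-value starting from $V_p$ reaches $\mathrm e^u$ with probability at least $\min\{1,V_p\mathrm e^{-u}\}/(1+\lambda)$.

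In the limit model, let $V=\Lambda_{S_3}(\theta_2)$. Let $G$ be the event that she does not quit and that $V\le\mathrm e^u$. Letting $p\to0$ with $u$ fixed, Step 2 and Fatou's lemma give

$$\alpha_B(u)\ge\mathrm e^{-u}\,\mathbb E[V\mathbf 1_G].\tag{12}$$

*Step 4: change of measure.* If she quits, let $S_3$ be the last value of $S$. Then $S_3$ is a bounded stopping time of the Poisson process. With $\bar\Lambda=\int_J\Lambda_{S_3}(\theta)w(\theta)\,\mathrm d\theta$, we have

$$\mathbb E[V\mathbf 1_G]=\int_J\mathbb E_\theta\Big[\frac V{\bar\Lambda}\mathbf 1_G\Big]w(\theta)\,\mathrm d\theta.\tag{13}$$

Fix $\theta$ in the interior of $J$ and let $u\to\infty$ under $\mathbb P_\theta$. Chebyshev's inequality for the Poisson increments shows that $\theta_1$ and $\theta_2$ both equal $\theta+O_P(u^{-1/2})$. So the probability of quitting vanishes, and

$$S_3=\gamma u/\kappa(\theta)+O_P(\sqrt u),\qquad S_3-S_2=O_P(u^{3/4}).$$

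Consequently,

$$\theta_3-\theta_2=\frac{(S_3-S_2)(1-\theta_2)-\big(N(S_3)-N(S_2)\big)}{S_3}=O_P(u^{-5/8}).$$

Put $\rho=S_3\kappa(\theta_3)=u-u^{3/4}+O_P(\sqrt u)$. By (11), $\log V=\rho-o_P(1)$, so $\mathbb P_\theta[G]\to1$. By (11) and (8), $\bar\Lambda=\mathrm e^\rho u^{-1/2}(1+o_P(1))$.

Hence $u^{-1/2}(V/\bar\Lambda)\mathbf 1_G\to1$ in $\mathbb P_\theta$-probability. Fatou's lemma in (13), together with (12), gives

$$\liminf_{u\to\infty}\frac{\alpha_B(u)}{\sqrt u\,\mathrm e^{-u}}\ge\int_Jw(\theta)\,\mathrm d\theta.$$

Letting $J$ increase to $(1/B,1)$ proves the asymptotic formula.

*Step 5: (ii) and (iii).* If a function as in (ii) existed, Ville's inequality would give $\alpha_B(u)\le K\sqrt u\,\mathrm e^{-u}$ for large $u$. This contradicts Step 4.

For (iii), visit $(k,k)$ for $k=2,\dots,\lfloor B\rfloor$. In the limit model, the log e-values satisfy, almost surely as $k\to\infty$,

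$$k+N(k^2)\log(1-1/k)=-\frac{N(k^2)-k^2}{k}-\frac12+o(1).$$

By the central limit theorem and Kolmogorov's zero–one law, their limit superior is almost surely $+\infty$. So the probability that one of them with $k\le B$ exceeds $u$ tends to one as $B\to\infty$. By Step 2, this probability is a lower bound on $\alpha_B(u)$. ∎

### A.4 The two obstructions

**Proof of Proposition 2.6.** Take a grid $(\beta_k)$ in $[(1+B)/2,B]$ with spacing $\Gamma/u$, for a constant $\Gamma$ chosen below. Let $f_k$ be the factor of a single point at multiplier $\beta_k$. It has mean one and takes values in $(0,2]$. Write $V_k(n)=E^{\mathrm{ppi}}_n(\beta_k)$, and let $\tau_k$ be the first $n$ with $V_k(n)\ge\mathrm e^u$.

With probability $|p_i(\beta_j)-p_i(\beta_k)|/2$, a point is a zero labelled at exactly one of $\beta_j$ and $\beta_k$. By (10), one factor is then $1+\lambda$ and the other is at most $(1+\lambda)(1-1/B)$. So, for some $c_1=c_1(p,B)>0$,

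$$\mathbb E\sqrt{f_jf_k}=1-\tfrac12\mathbb E\big(\sqrt{f_j}-\sqrt{f_k}\big)^2\le\exp(-c_1|\beta_j-\beta_k|).$$

Let $\mathbb P_k$ make the pairs $(Y_i,U_i)$ i.i.d. with density $f_k$ relative to their null law. Under $\mathbb P_k$, the time $\tau_k$ is finite almost surely, and $\sqrt{V_j/V_k}$ is a supermartingale whose factors have mean $\mathbb E\sqrt{f_jf_k}$.

All factors are at most 2, so $\tau_j\ge\lceil u\rceil$. For the same reason, if $\tau_j\le\tau_k$, then $V_j/V_k\ge1/2$ at time $\tau_j$. Ville's inequality from time $\lceil u\rceil$ gives

$$\mathbb P_k[\tau_j\le\tau_k]\le\sqrt2\,\exp(-c_1\Gamma|j-k|).$$

Choose $\Gamma$ so that these bounds sum to at most $1/2$ over $j\ne k$. The events $A_k=\{\tau_k<\tau_j\text{ for all }j\ne k\}$ are disjoint, and

$$\mathbb P[A_k]=\mathbb E_k\big[\mathbf 1_{A_k}/V_k(\tau_k)\big]\ge\tfrac14\mathrm e^{-u}.$$

The grid has at least $(B-1)u/(2\Gamma)$ points, and summing over them proves the claim. ∎

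**Proof of Proposition 2.7.** Fix distinct features $x_i$, labels $y_i$, and values of the coins. Choose a surjection $\phi:\mathcal X\to\mathcal Y$ with $\phi(x_i)=y_i$. Choose a law for $X$ that charges every $x_i$ and has $\phi(X)\sim Q$. Setting $Y=\phi(X)$ defines a null law.

Let $A$ be the event that the features and coins take the fixed values. It is observable, has positive probability, and forces $Y_i=y_i$ for all $i$. Since $\mathbb E[E^{\mathrm{ppi}}]=1$, the hypothesis gives $\mathbb E[(F-E^{\mathrm{ppi}})\mathbf 1_A]\le0$. Both variables are almost surely constant on $A$, so $F\le E^{\mathrm{ppi}}$ at the chosen data. ∎

### A.5 The extensions

**Proof of Proposition 2.8.** Let $R_t^{(j)}$ be the hidden product for stratum $j$. Let $M_t^{(j)}$ be the corresponding right side of (6), with $u=1$. Put $x_0=E_{n_t}$ and $x_j=R^{(j)}_t(1/\beta_t^{(j)})$. Then

$$x:=E_t^{\mathrm{ppi}}=\prod_{j=0}^dx_j,\qquad \frac{x_j}{\sqrt{1+\log_+x_j}}\le M_t^{(j)}\quad(j\ge1).$$

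We may assume $x>0$. Let $\omega=\sum_{j=0}^d\log_+(1/x_j)$, so that $\sum_{j\ge1}\log_+x_j\le\log_+x+\omega$. By the AM–GM inequality,

$$\prod_{j\ge1}(1+\log_+x_j)\le\Big(1+\frac{\log_+x+\omega}d\Big)^d\le\Big(1+\frac{\log_+x}d\Big)^d\mathrm e^\omega .$$

Therefore

$$\frac{x}{(1+d^{-1}\log_+x)^{d/2}}\le\mathrm e^{\omega/2}x_0\prod_{j\ge1}\frac{x_j}{\sqrt{1+\log_+x_j}}\le\Big(E_{n_t}+\frac14\Big)\prod_{j\ge1}\Big(M^{(j)}_t+\frac14\Big).$$

In the last step, $\mathrm e^{\omega/2}$ turns each factor $x_j<1$ into $\sqrt{x_j}\le x_j+1/4$.

Coins in different strata are conditionally independent, so the right side is a supermartingale by the argument of Lemma A.2. Its initial value is at most the constant in the statement.

For the exponent, run independent copies of the strategy in Step 3 above, one per stratum. Once a stratum's product reaches $\mathrm e^u$, freeze it by keeping its multiplier fixed and taking its later components equal to 1. For large $u$ and small $p$, all strata succeed with probability at least $(K_B\sqrt u\,\mathrm e^{-u}/2)^d$, and then $E_t^{\mathrm{ppi}}\ge\mathrm e^{du}$.

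A valid correction with exponent $s$ would bound this probability by $O(u^s\mathrm e^{-du})$. Hence $s\ge d/2$. ∎

**Proof of Proposition 2.9.** Take $v_i=1$ and $\beta_t=q_t/(1-q_t)\le1$, so that $p_i(\beta_t)=q_t$ and $|W_{i,t}|\le1$. The equation defining $\eta_t$ becomes

$$\frac{\eta_t}{\beta_t}=\frac{1-\theta_t}{b-a},\qquad\text{where }\theta_t=\eta_t(1-a)\in(0,1).$$

The recomputed factor of point $i$ is $1+\eta_t(e_i(Y_i)-1)+(\eta_t/\beta_t)(e_i(Y_i)-g_i)W_{i,t}$. So the recomputed e-value equals $L_t(\theta_t)$, where

$$L_t(\theta)=\prod_{i\le n_t}\Big[\theta\,\frac{e_i(Y_i)-a}{1-a}+(1-\theta)\Big(1+\frac{e_i(Y_i)-g_i}{b-a}W_{i,t}\Big)\Big].$$

Both terms in each bracket are nonnegative. By the first claim of Lemma A.2, conditional independence of the coins and Assumption 2.1(i), $L_t(\theta)$ is a supermartingale for each fixed $\theta\in[0,1]$.

Cover & Ordentlich (1996) prove that any product $L$ of $n$ nonnegative affine functions on $[0,1]$ satisfies

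$$\max_{[0,1]}L\le2\sqrt{n+1}\int_0^1\frac{L(\theta)\,\mathrm d\theta}{\pi\sqrt{\theta(1-\theta)}}.$$

Hence $L_t(\theta_t)/(2\sqrt{n_t+1})$ is dominated by a nonnegative supermartingale starting at one. ∎
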